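# Transit Equilibrium Assignment with Flow-Dependent Boarding Probabilities: Hardness and an Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the hyperpath model of Wu, Florian and Marcotte, passengers who accept several lines at a stop are divided among them in fixed proportions. We study proportions that depend on the flow. Fix any locally Lipschitz rule for a two-line stop under which accepting both lines shortens the wait and the boarding probabilities are positive and not constant. We prove that admitting such stops in networks with separable affine costs destroys uniqueness and makes it PPAD-hard to reach a small constant equilibrium gap. For the effective frequencies of Cepeda, Cominetti and Florian, with exponent at least one, hardness holds with constant travel times and a single origin-destination pair.

We then fix any frequency function with a strict capacity, allow many origin-destination pairs, and ask that all used hyperpaths be within a factor $\gamma$ of shortest. With no through passengers and at most $k\ge2$ lines per stop, this is PPAD-hard for $1<\gamma<k$. It is polynomial for $\gamma>k$, given walking alternatives and a Hölder continuous, efficiently computable frequency function. When through passengers have priority, it is PPAD-hard for every constant $\gamma>1$.

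**Keywords:** transit assignment, hyperpath, effective frequency, equilibrium problem, PPAD, approximation threshold.

## 1 Introduction

This paper concerns the computation of passenger equilibria when congestion changes not only how long passengers wait, but also which line they board.

Spiess and Florian (1989) described a passenger by a strategy, which names a set of attractive lines at each stop, and Nguyen and Pallottino (1988) represented strategies by hyperpaths. Wu, Florian and Marcotte (1991) added congested waiting costs. They studied uniqueness and solution methods for the resulting transit equilibrium assignment problem (TEAP) under monotonicity. Their analysis rests on a linear relation $v=\delta h$ between hyperpath flows and arc flows, so a crowded line keeps its share of the passengers who accept it. They identified this as a possible drawback and left the models $v=\delta(h)h$ for further study.

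Such models have received much attention. Gendreau (1984) and Bouzaïene-Ayari, Gendreau and Nguyen (2001) studied congested stops, and De Cea and Fernández (1993) used effective frequencies. Cominetti and Correa (2001) proved the existence of a network equilibrium with flow-dependent frequencies. Cepeda, Cominetti and Florian (2006) characterized it by a gap function, which they minimized heuristically by successive averages. Codina (2013) recast it as a variational inequality. To our knowledge, neither an efficient algorithm nor a complexity lower bound has been published for this model.

Hardness for the class PPAD means being at least as hard as computing a Nash equilibrium of a bimatrix game. It is known for road networks with class-dependent costs (Klimm and Warode, 2018) or nonseparable costs (Griesbach et al., 2025), and for mean-field games (Yardim, Goldman and He, 2024). Those reductions are free to design the interaction between users. In transit assignment the interaction is one fixed rule, and only the network and the demand vary. Capacities and priorities need not cause hardness by themselves: Harks et al. (2024) solve a schedule-based model with both features in polynomial time for one commodity.

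Our approach is to fix the rule and build the network around it. The contribution has three parts:

1. Every regular two-line stop rule with nonconstant boarding probabilities leads to multiple equilibria and to PPAD-hardness, even with separable affine arc costs (Theorem 3.1.1). Regularity is the mild condition stated in the abstract.
2. For positive Lipschitz effective frequencies that fall with the boarding flow, we classify the one-destination problem with constant travel times. It is a convex program if vehicles have equal size and the through load plays no role. Otherwise it is PPAD-hard for one origin-destination (O-D) pair (Theorem 4.1). The hardness extends to the capacitated function of Cepeda et al. with exponent at least one (Corollary 4.2).
3. With strict capacities, many O-D pairs, no through passengers and at most $k$ lines per stop, the approximation threshold is exactly $k$ (Theorem 5.1.1). The matching algorithm, which needs the mild assumptions stated in the abstract, ignores common lines altogether. With priority for through passengers, every constant factor is PPAD-hard.

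Section 2 sets up the model. Section 3 gives the general reduction, which Section 4 applies to effective frequencies. Section 5 treats approximation and Section 6 concludes. Appendix A states the circuit problem from which we reduce and proves two auxiliary facts.

## 2 Notation and Formulation

### 2.1 Networks and stop rules

A network $G=(N,A)$ has ordinary nodes and stops. The head of arc $a$ is $a^+$ and its flow is $v_a$. Its cost $s_a(v_a)$ is continuous, nonnegative and nondecreasing. Every directed cycle has positive cost.

The arcs leaving a stop are wait arcs, one per line. A wait arc $a$ may be paired with a through arc having the same head, whose flow $y_a$ consists of the passengers already on board. If there is none, $y_a=0$. We call a network *acyclic* if it has a topological order in which the tail of each through arc precedes the corresponding stop.

A *choice* $\sigma$ is one outgoing arc at an ordinary node, or a nonempty set of wait arcs at a stop. The *state* of a stop is $\xi=((x_\sigma),(y_a))$, where $x_\sigma$ is the flow making choice $\sigma$. A *stop rule* specifies boarding probabilities $P_a^\sigma(\xi)$, $a\in\sigma$, and waiting costs $W_\sigma(\xi)\ge0$. At ordinary nodes $P=1$ and $W=0$.

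A hyperpath $\pi$ prescribes a choice at each node that it reaches and leads to its destination without cycles. If it visits node $i$ with probability $\alpha_i^\pi$ and arc $a$ with probability $\delta_a^\pi$, its cost is

$$S_\pi=\sum_a\delta_a^\pi s_a(v_a)+\sum_i\alpha_i^\pi W_{\pi(i)}. \tag{1}$$

A *flow* distributes each demand $g_i^d$, from $i$ to $d$, over hyperpaths. The probabilities are evaluated at the states that the flow itself induces, so $v=\delta(h)h$. On an acyclic network these states are found in one forward pass.

### 2.2 Effective frequencies

The principal stop rules have the form

$$P_a^\sigma=\frac{f_a}{\sum_{b\in\sigma}f_b},\qquad W_\sigma=\frac1{\sum_{b\in\sigma}f_b},\qquad v_a=\sum_{\sigma\ni a}x_\sigma P_a^\sigma, \tag{2}$$

$$f_a=\mu_a\,\varphi\!\left(\frac{v_a}{\mu_aK_a},\frac{y_a}{\mu_aK_a}\right). \tag{3}$$

Here $\mu_a$ is the nominal frequency and $K_a$ the vehicle size. The *law* $\varphi(x,y)$ is continuous and nonincreasing in $x$, with $\varphi(0,0)=1$. Fixed frequencies correspond to $\varphi\equiv1$.

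A law is *capacitated* if $\varphi(x,0)>0$ exactly when $x<1$. It *gives priority* if, moreover, it is continuous for $y<1$ and positive exactly when $x+y<1$. A flow is feasible only if all $f_a$ are positive. The bulk queue of Cominetti and Correa (2001) yields a capacitated law. The law of Cepeda et al. (2006),

$$\varphi(x,y)=1-\left(\frac{x}{1-y}\right)^\beta\qquad(x+y<1), \tag{4}$$

gives priority.

### 2.3 Equilibrium and gap

Let $u_i^d$, the *label* of $i$, be the least hyperpath cost from $i$ to $d$. The *gap* of a flow is

$$\Gamma=\sum_\pi h_\pi S_\pi-\sum_{i,d}g_i^du_i^d,$$

and its *relative gap* is $\Gamma/\sum g_i^du_i^d$. Equilibria are the flows with $\Gamma=0$.

On an acyclic network $u_i^d=\min_\sigma T_{i\sigma}^d$, where

$$T_{i\sigma}^d=W_\sigma+\sum_{a\in\sigma}P_a^\sigma\,(s_a+u_{a^+}^d).$$

Only choices all of whose arcs can reach $d$ are admitted. Let $x_{i\sigma}^d$ be the flow bound for $d$ that chooses $\sigma$ at $i$. Telescoping the labels along each hyperpath gives

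$$\Gamma=\sum_i\Gamma_i,\qquad \Gamma_i=\sum_{d,\sigma}x_{i\sigma}^d\,(T_{i\sigma}^d-u_i^d). \tag{5}$$

Thus the choices at $i$ that are suboptimal by at least $c$ carry a total flow of at most $\Gamma_i/c$.

An algorithm may output a list of hyperpaths with rational flows. On an acyclic network it may instead output rational choice proportions for each node and destination. Independent draws from these proportions define a hyperpath flow.

**Proposition 2.3.1** *An acyclic network with continuous, finite stop rules has an equilibrium. Suppose also that the number of lines per stop is bounded, and that rules and costs are polynomial-time computable with at most exponential Lipschitz constants. Then finding a flow with $\Gamma\le\epsilon$ is in PPAD.*

*Proof.* Let $\lambda$ be the vector of choice proportions. Map it to the projection of $\lambda-T(\lambda)$ on the product of simplices. Brouwer's theorem gives a fixed point, at which only optimal choices are used. If the map moves $\lambda$ by at most $\rho$, the projection inequality bounds the average excess cost at each node by $(\sqrt2+\|T\|)\rho$. Finding such a point for a polynomially computable and polynomially continuous map is in PPAD (Etessami and Yannakakis, 2010). Apply (5). $\square$

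## 3 A General Reduction

### 3.1 The main result

For a two-line stop write $\xi=(x_1,x_2,x_{12},y_1,y_2)$, and let $P_1,P_2$ be the boarding probabilities under the choice $\{1,2\}$. A rule is *regular* if it is locally Lipschitz on $\mathbb R_+^5$ and satisfies

$$0<P_1<1,\qquad W_{12}<\min(W_1,W_2).$$

**Theorem 3.1.1 (Hardness Theorem)** *Fix a regular rule for which $P_1$ is not constant. Consider acyclic networks with affine arc costs $s_a(v_a)$ and at most two lines per stop, in which each stop follows this rule or has fixed frequencies. There is a constant $\epsilon_0>0$ such that:*

*(a) finding a flow with gap at most $\epsilon_0$ is PPAD-hard;*

*(b) given the PCP theorem for PPAD (Appendix A), so is finding a flow with relative gap at most $\epsilon_0$;*

*(c) some such network, with all arc costs strictly increasing, has two equilibria with different arc flows.*

*Three destinations suffice. Two suffice if $P_1$ is nonconstant on the face $x_2=0$. One O-D pair suffices if $P_1$ is nonconstant on the face $x_1=x_2=0$.*

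The idea is the following. With fixed proportions, the weight of an arc in a passenger's cost equals the flow that this passenger adds to the arc. Flow dependence separates these two numbers. A group can then change the flow on an arc by a decision in which the cost of that arc plays almost no part. This one-way influence is enough to wire a circuit.

The proof uses fixed frequencies and affine costs only to supply single-line stops with locally Lipschitz waiting costs and two further elements:

- **Splitters.** For each $\theta\in(0,1)$, a two-line stop with a regular rule for which $P_1=\theta$ whenever only $x_{12}$ may be nonzero.
- **Steep arcs.** For each $V>0$, an arc with continuous nondecreasing cost whose derivative at $V$ is positive. Copies in series, treated as one arc, make this derivative as large as desired.

### 3.2 Construction of the network

Take a Pure-Circuit instance in which each variable is the input of at most one gate (Appendix A). The constants $\theta,L,\zeta,M,\eta,\Lambda,\epsilon$ will be fixed in this order, independently of the circuit. We first allow real data and round them at the end. Unspecified arc costs are zero.

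A hub is joined to the destinations $d_0,d_1,d_2$. An *exit* is a walk to the hub of cost $M$.

**The operating point.** On the relevant face, $P_1$ is nonconstant along some segment that is parallel to a coordinate vector $e$ and has $x_{12}>0$. Being Lipschitz, it has a nonzero derivative at some interior point $\xi^\circ$ of that segment. Let $\ell^*$ be the line for which

$$\kappa=x_{12}^\circ\,\partial_eP_{\ell^*}(\xi^\circ)>0.$$

**Valves.** A valve attached to a node $r$ is a stop following the given rule. The end of line $\ell^*$ leads to $r$, and the end of the other line leads to an exit. The end of each line $\ell$ also leads directly to $d_\ell$. Through passengers board at an upstream single-line stop and stay on until the end of the line.

Separate origins supply the following background demands:

- $x_{12}^\circ$ at the stop, bound for $d_0$;
- $x_\ell^\circ$ at the stop, bound for $d_\ell$, for $\ell=1,2$;
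- $y_\ell^\circ$ at the upstream stop of line $\ell$, bound for $d_0$.

Zero demands and unused destinations are omitted. The *intended* choice at the stop is $\{1,2\}$ for $d_0$. For $d_\ell$ it is $\{\ell\}$, followed by the direct arc to $d_\ell$.

A further *control flow* $w$ enters the valve as in Table 3.2.1. Under intended choices it moves the state to $\xi^\circ+we$. If $r$ has label $M+z$, a control passenger pays $c(w)+p(w)z$.

| direction $e$ | entry | destination | $c(w)$ | $p(w)$ |
|---|---|---|---|---|
| $x_{12}$ | the stop | $d_0$ | $M+W_{12}$ | $P_{\ell^*}$ |
| $x_\ell$ | the stop | $d_\ell$ | $W_\ell$ | $0$ |
| $y_\ell$ | upstream stop of $\ell$ | $d_0$ | $M+$ upstream wait | $1$ if $\ell=\ell^*$, else $0$ |

Table 3.2.1 The control flow of a valve

The valve delivers to $r$ the flow $V(w)=x_{12}P_{\ell^*}+y_{\ell^*}$, evaluated at $\xi^\circ+we$. Put $V_0=V(0)>0$ and $p=p(0)$. In all three cases, for small $w\ge0$,

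$$V(w)=V_0+(p+\kappa)w+o(w),\qquad |c(w)-c(0)|+|p(w)-p|\le C_0w, \tag{6}$$

with $C_0$ independent of $M$.

A *dummy* attached to $r$ is a splitter that sends the share $p$ to $r$ and the rest to an exit. If $p\in\{0,1\}$ it is simply a walk. The intended choice at every splitter is $\{1,2\}$.

**Outlets.** A gate $q$ with $n_q$ inputs has an outlet $r_q$, joined to the hub by two arcs. One is a steep arc with cost $\rho_q$, where

$$\rho_q(n_qV_0)=M,\qquad \rho_q'(n_qV_0)=L_q\ge L.$$

The other is a *bypass* of cost $M+\zeta$. A *filler* origin has demand $n_qV_0+1$ for $d_0$. Its passengers may go to $r_q$, or walk to the hub at cost $M-\zeta$. The label of $r_q$ is the same for all destinations, and we write it $M+z_q$.

**Modules.** Let variable $j$ be an output of gate $q$ and an input of gate $q'$. If it feeds no gate, $r_{q'}$ is a private outlet with $n_{q'}=1$. The module of $j$ has an origin $o_j$ with demand $\eta$ for the control destination, and two options, 0 and 1.

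Each option is a walk to its own splitter with shares $\theta$ and $1-\theta$. The share $1-\theta$ enters a valve in option 1 and a dummy in option 0, both attached to $r_{q'}$. The share $\theta$ goes to $r_q$ in one option, called the *sensing* option, and to an exit in the other. The sensing option is 1 if $q$ is NOT, NOR or NAND, and 0 otherwise.

Give $j$ a threshold $b_j$. It is $3/2$ for AND and NAND, $1/3$ and $2/3$ for the two outputs of PURIFY, and $1/2$ otherwise. Encoding gates by thresholds follows Papadimitriou and Peng (2021) and Deligkas et al. (2022).

Call a cost *nominal* if it is computed with intended choices, all $z_q=0$, and no flow from $o_j$. Add constant costs on the branches of each $\theta$-splitter to equalize their nominal costs. Then set the initial walks so that the sensing option is nominally cheaper than the other by

$$\theta L_q(1-\theta)\eta\,(n_qp+\kappa b_j). \tag{7}$$

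Finally, every origin other than a filler receives a direct walk to the hub of cost $\Lambda$. The network is acyclic, because outlets lead only to the hub.

Let $\lambda_j$ be the fraction of the flow at $o_j$ that takes option 1 (zero if there is no flow). Assign to $j$ the value 0 if $\lambda_j\le1/10$, the value 1 if $\lambda_j\ge9/10$, and $\bot$ otherwise.

### 3.3 Analysis of the reduction

The *cell* of a gate consists of the modules of its inputs and outputs, together with the outlets they touch and the fillers of those outlets. Each node lies in a bounded number of cells.

**Proposition 3.3.1** *The constants can be chosen so that the following holds. If all data in the cell of $q$, including demands, are within $\epsilon$ of the values above, and $\Gamma_i\le\epsilon$ at each node of the cell, then gate $q$ is satisfied.*

*Proof.* Choose $\theta$ with $2\theta/((1-\theta)\kappa)\le1/100$. By (6) and the Lipschitz property of the splitters, there is a constant $C_1$, independent of $L$ and $M$, with the following property. For small $\eta$ and flows at most $\eta$, the changes in $c$, in $p$ and in the waiting costs of the splitters of a module total at most $C_1\eta$. Choose $L$ with

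$$\frac{C_1}{\theta(1-\theta)\kappa L}\le\frac1{100}.$$

Let $X=\{\xi\ge0:\|\xi\|_1\le2\|\xi^\circ\|_1\}$. For small $\eta$ and $\epsilon$, whatever the passengers choose, the valves of the cell have states in $X$ and its splitters have states near zero. Let $\Delta>0$ be a lower bound for $\min(W_1,W_2)-W_{12}$ on these states, and put $\zeta=\min(\Delta/10,1/2)$.

Take $M$ so large that the steep arcs can be normalized by adding nonnegative constants, and that

$$(1-P_\ell)(M-1)\ge W_\ell+1\quad\text{on }X,\qquad\ell=1,2. \tag{8}$$

The constant $\eta$ is taken small, as required below. Labels in the cell are bounded independently of $\Lambda$, because of the bypasses. So we can take $\Lambda\ge M$ large enough that the direct walks are suboptimal by at least 1.

Below, $o(1)$ denotes a quantity tending to zero with $\epsilon$ when all other constants are fixed. It is uniform over circuits and flows, since there are finitely many types of cell. By (5), a choice that is suboptimal by a positive constant carries $o(1)$ flow.

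*Step 1: every outlet of the cell has $|z|\le2\zeta$.* The bypass gives the upper bound. If $z<-2\zeta$, both the bypass and the filler's walk carry $o(1)$ flow. The steep arc then carries almost all of the filler demand, which exceeds the flow at which it costs $M$. So both arcs leaving the outlet cost at least $M-o(1)$, a contradiction.

*Step 2: all but $o(1)$ of the flow in valves and splitters makes the intended choices.* At a valve, the labels for $d_0$ at the two line ends differ by at most $2\zeta+o(1)$. Hence $\{1,2\}$ is best by a margin of $\Delta-2\zeta-o(1)$. For $d_\ell$ the label is $o(1)$ at the end of line $\ell$ and at least $M-1$ at the other end. By (8), the intended choices are best by a margin of $1-o(1)$.

The state is therefore $\xi^\circ+we+o(1)$, where $w$ is the entering control flow, and the entry label is $c(w)+p(w)z+o(1)$. For small $\eta$ this is within $3\zeta$ of its nominal value. The margin argument used for $d_0$ gives the same conclusion for dummies. The two branches of a $\theta$-splitter thus differ in cost by at most $6\zeta+o(1)$, which is less than $\Delta$ by a constant. So $\{1,2\}$ is best there as well.

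*Step 3: the label of $r_q$.* Let $\Sigma_q$ be the sum of $\lambda_j$ over the inputs of $q$. Each input module delivers to $r_q$ the flow

$$V\big((1-\theta)\eta\lambda_j\big)+p(1-\theta)\eta(1-\lambda_j)+o(1).$$

The sensing options of the outputs add at most $2\theta\eta+o(1)$. By (6), the total inflow apart from the filler is

$$Y=n_qV_0+(1-\theta)\eta\,(n_qp+\kappa\Sigma_q)+E,\qquad |E|\le2\theta\eta+o(\eta)+o(1). \tag{9}$$

For small $\eta$ and $\epsilon$ we have $|\rho_q(Y)-M|\le\zeta/4$.

If $z_q<-\zeta/2$, the bypass carries $o(1)$ and the steep arc carries at least $Y-o(1)$. This gives $z_q\ge-\zeta/4-o(1)$, a contradiction. If $z_q>\zeta/2$, the filler sends $o(1)$ to $r_q$. This gives $z_q\le\zeta/4+o(1)$, again a contradiction. Hence $|z_q|\le\zeta/2$. Both the bypass flow and the filler flow into $r_q$ are then $o(1)$, and

$$z_q=\rho_q(Y)-M+o(1)=L_q(Y-n_qV_0)+o(\eta)+o(1). \tag{10}$$

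*Step 4: the decision at an output $j$ of $q$.* Relative to nominal costs, both options contain the term $(1-\theta)p\,z_{q'}$, which cancels in their difference. The sensing option alone contains $\theta z_q$. Since $|z_{q'}|\le1$, the other changes total at most $C_1\eta+o(1)$. By (7), (9) and (10), the cost of the sensing option minus that of the other equals

$$\theta(1-\theta)\kappa L_q\eta\,(\Sigma_q-b_j+E'), \tag{11}$$

where $|E'|\le2/100+o(\eta)/\eta+o(1)$. Choose $\eta$, and then $\epsilon$, so that $|E'|\le1/20$.

If $\Sigma_q\ge b_j+1/10$, the sensing option therefore carries $o(1)$ flow. If $\Sigma_q\le b_j-1/10$, it carries all but $o(1)$. For a logical gate, any input values that prescribe the output put $\Sigma_q$ at distance at least $3/10$ from $b_j$, on the correct side. For PURIFY, an input 0 or 1 is copied to both outputs. For any input, the first output is 1 if $\Sigma_q\ge1/2$, and the second is 0 if $\Sigma_q\le1/2$. $\square$

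*Proof of Theorem 3.1.1.* The data take finitely many values, independent of the circuit. Round them to rationals within $\epsilon/2$. At most $\Gamma/\epsilon$ nodes have $\Gamma_i>\epsilon$, and every origin has label at most $\Lambda$. Thus, for some constant $C$,

$$\#\{\text{violated gates}\}\le C\,\Gamma,\qquad \sum g_i^du_i^d\le C\,\#\{\text{gates}\}. \tag{12}$$

A gap below $1/C$ solves the circuit. A relative gap of at most $\delta_0/C^2$ leaves at most a fraction $\delta_0$ of the gates violated. This proves (a) and (b). The destination $d_\ell$ is not needed when we work on the face $x_\ell=0$.

Suppose that only $d_0$ is needed. We may assume that $\epsilon$ is smaller than every demand $g_o$. Move the whole demand to a new origin, and join it to each old origin $o$ by a steep arc whose cost satisfies

$$B<\psi_o(g_o)<B+1,\qquad\psi_o(g_o+\tfrac\epsilon2)>B+\Lambda+3,\qquad\psi_o(g_o-\tfrac\epsilon2)<B-\Lambda-2.$$

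Here $B$ is a common large constant. These strict inequalities survive rounding. Also add a walk from the new origin to the hub of cost $B+\Lambda+3$.

Some old origin $o$ receives at most $g_o$, so the new origin has label below $B+\Lambda+1$. The added walk, and every arc with an excess flow above $\epsilon/2$, is therefore suboptimal by at least 2. There are at most $\Gamma/\epsilon$ such arcs.

If some origin has a deficit above $\epsilon/2$, the new label is below $B-2$. Every arc with flow at least $g_o$ is then suboptimal by at least 2. The total deficit equals the total excess plus the flow on the added walk, so it is at most $\Gamma/2$.

In all cases, at most $2\Gamma/\epsilon$ old origins receive a flow that differs from $g_o$ by more than $\epsilon/2$. Hence (12) holds with a larger $C$.

For (c), use two NOT gates in a cycle, and add $\iota v_a$ to every arc cost, with $\iota>0$ small. Delete the initial walk of option 0 for the first variable and that of option 1 for the second. Take an equilibrium of the remaining network. Its gap for the unperturbed costs is $O(\iota)$.

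The derivation of (11) used optimality at the nodes $o_j$ only to exclude the direct walks, so it still applies. It shows that each deleted option is worse than the retained one by a positive constant. For small $\iota$, the flow is thus an equilibrium of the full network. Exchanging the two variables gives a second equilibrium with different arc flows. $\square$

## 4 Structural Analysis of the Frequency Function

We now let every stop follow one law and make all arc costs constant, so that waiting is the only source of congestion.

**Theorem 4.1** *Fix a positive Lipschitz law $\varphi$ with $\varphi(\cdot,0)$ nonconstant, and a nonempty finite set $\mathcal K$ of rational vehicle sizes.*

*(a) Suppose that $\mathcal K=\{K\}$ and that $\varphi$ does not depend on $y$. On any network with one destination, the equilibrium arc flows are exactly the minimizers, over all arc flows meeting the demand, of the convex function*

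$$\sum_as_av_a+\sum_{\text{stops }i}\Psi\Big(\max_{a\text{ leaving }i}\frac{v_a}{\mu_a}\Big),\qquad\Psi(t)=\int_0^t\frac{dx}{\varphi(x/K,0)}. \tag{13}$$

*(b) In every other case, conclusions (a) and (b) of Theorem 3.1.1 hold for one O-D pair, on acyclic networks with at most two lines per stop.*

*(c) On such networks with two destinations, those conclusions hold in all cases.*

*Proof.* (a) The function $\Psi$ is convex and increasing, so (13) is convex. By Spiess and Florian (1989) and Cepeda et al. (2006), $v$ is an equilibrium arc flow if and only if $v'=v$ minimizes

$$\sum_as_av'_a+\sum_{\text{stops }i}\ \max_{a\text{ leaving }i}\frac{v'_a}{f_a(v_a)} \tag{14}$$

over the arc flows $v'$ meeting the demand. Since $t/\varphi(t/K,0)$ is strictly increasing, the maxima in (13) and (14) are attained on the same arcs when $v'=v$. On those arcs $\Psi'(v_a/\mu_a)/\mu_a=1/f_a(v_a)$. The two convex functions thus have the same directional derivatives at $v$, and $v$ minimizes one if and only if it minimizes the other.

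(b), (c) Two-line stops are regular by Proposition A.2. Two lines of equal vehicle size with nominal frequencies $\theta$ and $1-\theta$ form a splitter, because $(v_1,v_2)=(\theta,1-\theta)x_{12}$ solves (2). Let $x^\circ>0$ be a point where $\varphi(\cdot,0)$ has a negative derivative. A single line with $\mu=V/(Kx^\circ)$ has a waiting cost with positive derivative at $V$, so it serves as a steep arc. These elements depend continuously on their nominal frequencies, which may therefore be rounded.

It remains to find a stop with nonconstant $P_1$ on the appropriate face. Take $\mu_1=\mu_2=1$, so that $P_1=1/2$ at the zero state. Unnamed coordinates below are zero.

- If $\varphi$ depends on $y$, then $\varphi(x,y)\ne\varphi(x,0)$ for some $x>0$ and $y$. With equal sizes, the state $x_{12}=2Kx$, $y_1=Ky$ cannot have $P_1=1/2$.
- If the lines have sizes $K\ne K'$ and $P_1=1/2$ for all $x_{12}$, then $\varphi(v/K,0)=\varphi(v/K',0)$ for all $v$. Iteration and continuity at zero would make $\varphi(\cdot,0)$ constant.
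- If $\varphi(x,0)<1$, the state $x_1=Kx$ has $P_1<1/2$.

The first two cases lie on the face $x_1=x_2=0$ and give (b). The third lies on the face $x_2=0$ and gives (c). $\square$

For an isolated stop, Cominetti and Correa (2001) found an equivalent optimization problem without assuming equal vehicles. Part (b) shows that unequal vehicles become a real obstacle in networks.

**Corollary 4.2** *For the law (4) with any fixed $\beta\ge1$, conclusions (a) and (b) of Theorem 3.1.1 hold with one O-D pair, one vehicle size, constant arc costs and at most two lines per stop.*

*Proof.* The first case above applies with arbitrarily small $x,y>0$, so we may take $\|\xi^\circ\|_1\le K/4$. On $X$ the loads then satisfy $x+y\le1/2$, where (4) is positive and Lipschitz. The proof in Section 3 uses the valve rule only on $X$, and the splitters only near zero. It uses steep arcs only through monotonicity and their behaviour near the nominal flow. It therefore applies to every feasible flow. Equilibria exist by Proposition A.3. $\square$

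## 5 Approximation Under Strict Capacities

### 5.1 The threshold

The constant $\epsilon_0$ above is small, which leaves room for coarser guarantees. Call a feasible flow a *$\gamma$-equilibrium* if each used hyperpath costs at most $\gamma$ times the least hyperpath cost of its O-D pair.

**Theorem 5.1.1 (Threshold Theorem)** *Fix a capacitated law and a rational vehicle size. Consider networks with constant arc costs and any number of O-D pairs, each of which has a walking path.*

*(a) Suppose that $\varphi(\cdot,0)$ is Hölder continuous and polynomial-time computable. On networks with no through arcs and at most $k$ lines per stop, a $\gamma$-equilibrium can be found in polynomial time for every fixed $\gamma>k$.*

*(b) On networks with no through arcs and at most $k\ge2$ lines per stop, finding a $\gamma$-equilibrium is PPAD-hard for every fixed $1<\gamma<k$.*

*(c) If the law gives priority and lines may pick up at two stops, the problem is PPAD-hard for every fixed $\gamma>1$, even with one line per stop.*

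All three parts apply to (4) with any rational $\beta>0$. We write $\omega_a=1/f_a$ for the effective headway.

### 5.2 An algorithm

Choose a rational $\tau\in(0,1)$ with $(1+\tau)^2k\le\gamma$. Let $\Lambda$ bound the cost of a walking path for every O-D pair.

**Algorithm SL (single lines)**

*Step 1 (interpolation):* For each line, find a flow $b_a$ below capacity and a continuous, nondecreasing, piecewise linear function $\tilde\omega_a$ on $[0,\infty)$. It must be within a factor $1+\tau$ of $\omega_a$ on $[0,b_a]$ and satisfy $\tilde\omega_a(b_a)>\Lambda$.

*Step 2 (assignment):* Treat the network as a road network, adding the cost $\tilde\omega_a(v_a)$ to each wait arc. Compute its Wardrop equilibrium.

*Step 3 (output):* Decompose this flow into paths, and return them as hyperpaths with one attractive line at each stop.

*Proof of Theorem 5.1.1(a).* In Step 1, bisection locates breakpoints between which the headway grows by a factor close to $1+\tau/4$. There are $O(\tau^{-1}\log(2+\mu_a\Lambda))$ of them, and polynomial precision suffices by Hölder continuity. Step 2 is the program of Beckmann, McGuire and Winsten (1956). With one variable for each linear piece it is a convex quadratic program, which can be solved exactly in polynomial time (Kozlov, Tarasov and Khachiyan, 1980).

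A used line has $\tilde\omega_a\le\Lambda$. Hence $v_a\le b_a$ on every line, and the flow is feasible. In true costs, every used path is within a factor $(1+\tau)^2$ of the shortest path.

For any choice $\sigma$ at a stop, (2) gives

$$\sum_{a\in\sigma}P_a^\sigma\,\omega_a=|\sigma|\,W_\sigma\le kW_\sigma.$$

A path drawn at random from a hyperpath $\pi$ therefore has expected cost at most $kS_\pi$. So the shortest path costs at most $k$ times the shortest hyperpath. $\square$

### 5.3 The lower bounds

We reduce from Pure-Circuit with NOT, NOR and PURIFY gates. Signals are now headways. A group that may be suboptimal by a factor $\gamma$ weakens a signal by that factor, while a stop with $k$ common lines multiplies it by $k$. When $\gamma<k$, repeating the two operations amplifies the signal.

By increasing $\gamma$ slightly we may take it rational. For (b), fix a rational $\gamma'\in(\gamma,k)$ and put $H=7\gamma^3$. Choose $n\ge4$ so large that

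$$R=\tfrac14(k/\gamma')^n>\gamma\big(1+96\gamma(1+H)\big). \tag{15}$$

Set

$$\Lambda=k^n,\qquad t=(1/\gamma-1/\gamma')\,k^{-n},\qquad m_i=\big(k(1+1/n)\big)^{-i}.$$

Flows and capacities $\mu_aK$ are measured in a unit $Q$. A line loaded to at most $n/(n+1)$ of its capacity has headway $O(1/Q)$. Take the constant $Q$ so large that this headway is at most some $\omega_0<t/\gamma$ for all the lines below. Call a line *low* if its headway is at most $\omega_0$.

**Lines.** Each variable $j$ has the following lines.

- A line $O_j$ of capacity 2 and a line $I_j$ of capacity 8.
- Lines indexed by a $k$-ary tree of depth $n$ whose root is $O_j$. The $k$ children of a line leave from one common stop and have separate ends. A line at depth $i\ge1$ has capacity $(1+1/n)m_i$. No arc joins a line to its children.
- A chain of 96 lines of capacity $1/6$. In a chain, the end of each line leads to the stop of the next.

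**Groups.** A group is an O-D pair with its own origin and destination. Each group in Table 5.3.1 may ride its *home* line, take its *detour*, or walk directly at cost $\Lambda$. It is a *resident* of its home.

| home | demand | detour |
|---|---|---|
| each tree line at depth $i<n$ | $m_i$ | walk of cost $t$, then the stop of its children |
| each tree line at depth $n$ | $m_n$ | walk of cost 1, then the whole chain |
| each line of the chain | $1/12$ | walk of cost 1, then $I_j$ |
| $I_j$, for a PURIFY gate from $j$ to $j',j''$ | 2 | walk of cost 1, then $O_{j'}$ |
| $I_j$, for the same gate | 2 | walk of cost $4\gamma^2$, then $O_{j''}$ |

Table 5.3.1 The passenger groups

For a NOT or NOR gate with output $j'$, join the lines $I_j$ of its inputs and the line $O_{j'}$ into a chain. A group of demand 2 either rides this chain or walks at cost $3\gamma$. It counts as a resident of the input lines.

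Origins are sources and destinations are sinks. Without them the network consists of disjoint chains and stops, and the home and detour of a group lie in different pieces. Hence no other routes exist, and the network is acyclic.

Fix a rational flow $\bar v$ at which the headway of $O_j$ lies in $[1,2]$. Then $\bar v>1$. Give $j$ the value 0 if $O_j$ carries at most 1, the value 1 if it carries at least $\bar v$, and $\bot$ otherwise.

Two facts hold in every $\gamma$-equilibrium.

**(F1)** A line carrying only its residents is low. A group of Table 5.3.1 whose home is low stays at home, since every other route costs at least $t>\gamma\omega_0$.

**(F2)** If a group of Table 5.3.1 is not entirely on its detour, its cheapest detour costs at least $\min(\omega_{\rm home},\Lambda)/\gamma$. This applies whenever its demand is at least the capacity of the detour, since feasible loads are strictly below capacity.

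**Proposition 5.3.1** *If $j$ has value 0, then $I_j$ is low. If $j$ has value 1, then $I_j$ has headway at least $H$.*

*Proof.* If $j$ has value 0, then $O_j$ is low. By (F1), so are the successive levels of the tree, then the chain, and finally $I_j$.

Let $j$ have value 1, so that the root has headway at least 1. Consider a tree line at depth $i<n$ with headway $\omega\ge k^{-i}$, and let $F$ be the total effective frequency of its children. Their total capacity is $m_i$, so (F2) gives

$$t+1/F\ge\min(\omega,\Lambda)/\gamma.$$

By the choice of $t$, it follows that $1/F\ge\min(\omega,\Lambda)/\gamma'$. Each child thus has headway at least $k^{-i-1}$, so the argument applies throughout the tree. It also follows that $F\le\gamma'(1/\omega+1/\Lambda)$.

Let $\Phi_i$ be the total effective frequency at depth $i$. Then $\Phi_0\le1$ and $\Phi_{i+1}\le\gamma'(\Phi_i+k^i/\Lambda)$, whence

$$\Phi_n\le\gamma'^{\,n}\Big(1+\sum_{i<n}k^i/\Lambda\Big)\le2\gamma'^{\,n}.$$

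At least half of the $k^n$ leaves therefore have headway at least $R$. Their groups have total demand at least $\frac12(1+1/n)^{-n}>1/6$, so they cannot all be on the chain. Since $\Lambda\ge R$, (F2) yields

$$1+\sum_{a\in\text{chain}}\omega_a\ge R/\gamma. \tag{16}$$

By (15), the most loaded line of the chain has headway above $\gamma(1+H)$.

Suppose that $I_j$ has headway below $H$. The resident of that most loaded line then uses neither its home nor its direct walk. The line thus carries only the flow common to the whole chain, and so it is also the least loaded. All 96 lines therefore have the same headway, and all their residents take the detour. This puts a flow of $96/12=8$ on $I_j$, which is infeasible. $\square$

*Proof of Theorem 5.1.1(b).* A line $O_j$ with headway above 2 has value 1, and one carrying only its resident has value 0.

The group of a NOT or NOR gate cannot fit on the output line. Some of it walks, so the chain of the gate costs at least 3. If all inputs are 0, the output headway is at least $3-2\omega_0>2$, and the output is 1. If some input is 1, the chain costs at least $H>\gamma\cdot3\gamma$. The group then avoids it, and the output is 0.

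At a PURIFY gate, let $\omega$ be the headway of $I_j$. If $\omega>3\gamma$, then (F2) gives $O_{j'}$ a headway above 2, so $j'$ has value 1. If $\omega\le3\gamma$, the detour of cost at least $4\gamma^2$ is unused, so $j''$ has value 0. If the input is 0, both outputs are 0 by (F1). If the input is 1, then $\omega\ge H$, and (F2) gives both output lines a headway of at least $3\gamma^2>2$.

Thus every gate is satisfied. The network has size linear in that of the circuit, and its data come from a fixed finite set. $\square$

*Proof of Theorem 5.1.1(c).* Take $n=4$ and $t=1/(3\gamma)$. Let $\Lambda=R$ be any rational exceeding the right side of (15). Replace the tree below $O_j$ by one line $J$ of capacity $5/4$, which picks up at two stops and sets down only at its end. Replace the tree groups by two groups of demand 1.

- The first has home $O_j$. Its detour is a walk of cost $t$, then $J$ from the first stop.
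- The second has as home $J$ from the second stop. Its detour is a walk of cost 1, then the whole chain.

At its first stop $J$ is loaded to at most $4/5$, so it is always low there.

If $j$ has value 0, the first group stays at home. There are then no through passengers, and (F1) shows as before that $I_j$ is low.

If $j$ has value 1, the first group's detour costs at most $t+\omega_0<1/\gamma$, while its other routes cost at least 1. The whole group therefore rides $J$. Less than $1/4$ of the second group can board $J$, and less than $1/6$ can use the chain. Some of it must walk at cost $\Lambda$, which gives (16). The rest of Proposition 5.3.1 and the analysis of the gates are unchanged. $\square$

## 6 Conclusions

Fixed boarding proportions are essential to the theory of Wu, Florian and Marcotte. No regular two-line rule with flow-dependent proportions preserves uniqueness on all networks with strictly increasing costs. None admits a polynomial algorithm for reaching a small gap, unless all of PPAD can be solved in polynomial time. For the positive Lipschitz laws of Section 4, the case of one destination, equal vehicles and no dependence on the through load is a convex program, and dropping any one of these conditions gives hardness.

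Under strict capacities and without through passengers, ignoring common lines is optimal for worst-case approximation. We have not settled the boundary value $\gamma=k$. The statements on the relative gap rely on the PCP theorem for PPAD, and all others are independent of it. The lower bounds concern worst cases, so explaining the performance of successive averages on urban networks will require assumptions on the networks or the demand.

## Appendix A

A Pure-Circuit instance has variables with values in $\{0,1,\bot\}$, each the output of exactly one gate. Cycles are allowed, and the variables of a gate are distinct.

A logical gate (COPY, NOT, OR, NOR, AND, NAND) has one or two inputs. Its output must be the Boolean result whenever the inputs lying in $\{0,1\}$ determine that result, and is free otherwise. A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$, and both must equal the input if the input lies in $\{0,1\}$.

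**Proposition A.1** (Deligkas et al., 2022, Corollary 2.3) *Satisfying all gates is PPAD-complete, even with only NOT, NOR and PURIFY gates and with each variable the input of exactly one gate.*

By the *PCP theorem for PPAD* we mean the following statement: for some constant $\delta_0>0$, satisfying all but a fraction $\delta_0$ of the gates is PPAD-hard, even when each variable feeds at most one gate. Deligkas et al. (2026, Theorem 2.2) show that this is equivalent to the conjecture of Babichenko, Papadimitriou and Rubinstein (2016). A proof of that conjecture is given in a recent preprint (OpenAI, 2026).

**Proposition A.2** *For a positive continuous law, (2) and (3) define a continuous stop rule. If the law is also Lipschitz, the rule of a two-line stop is regular.*

*Proof.* A solution $v$ exists by Brouwer's theorem. Given two solutions $v,v'$, let $U=\{a:v_a>v'_a\}$. Then $f_a\le f'_a$ on $U$ and $f_a\ge f'_a$ elsewhere. Every choice thus sends no larger a share to $U$ under $f$ than under $f'$. So $\sum_Uv_a\le\sum_Uv'_a$, and $U$ is empty. By symmetry $v=v'$. Continuity follows from uniqueness and compactness.

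For two lines, $P_1$ solves $P=Z(P,\xi)$, where $Z=f_1/(f_1+f_2)$ is evaluated at $v_1=x_1+x_{12}P$ and $v_2=x_2+x_{12}(1-P)$. Since $Z$ is nonincreasing in $P$,

$$|P_1(\xi)-P_1(\xi')|\le\max_{0\le P\le1}|Z(P,\xi)-Z(P,\xi')|.$$

Hence $P_1$, the frequencies and the waiting costs are locally Lipschitz. The two inequalities required for regularity follow from $f_1,f_2>0$. $\square$

The next fact shows that our capacitated instances have solutions. The truncation in its proof follows Cepeda et al. (2006).

**Proposition A.3** *Let an acyclic network have a walking path of cost at most $\Lambda$ for each O-D pair. Suppose that the law is capacitated and there are no through arcs, or that it gives priority and each line picks up at most twice. Then an equilibrium exists.*

*Proof.* Let $D$ be the total demand. In an equilibrium for any positive law, $v_a/f_a$ is at most the total waiting cost at the stop. Hence $v_a\le D\Lambda f_a$.

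Choose $y^*<1$ such that, for every line, $K_ax\le D\Lambda\varphi(x,0)$ implies $x\le y^*$. Replace the law by $\max\{\iota,\varphi(x,\min(y,y^*))\}$. By Propositions A.2 and 2.3.1, the modified model has an equilibrium.

If the floor $\iota$ were attained on an arc, its boarding load would be at most $D\Lambda\iota/K_a$. For small $\iota$ this is impossible, since $\varphi$ is bounded away from zero near the states $(0,y)$, $y\le y^*$, that can occur. The load at each first pick-up is then at most $y^*$, so the cap on $y$ is inactive too. The flow is an equilibrium for $\varphi$. $\square$

In the networks of Section 5, $D$ can be replaced by the bounded demand that can reach a given stop. Equilibrium loads thus stay a fixed distance below capacity. Rounding the hyperpath flows on a fixed fine grid, without enlarging their support, then gives a rational $\gamma$-equilibrium for the given $\gamma>1$.
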